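# Learning without Counterfactuals: A Correction with Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2010 working paper of Mengel and Rivas states that eight axioms characterize linear updating of propensities together with proportional choice. We show that both halves of this statement are false, so it has no proof at its stated strength. We give short proofs of corrected results. The four updating axioms characterize linear updating only up to a suitably differentiable change of scale. Linearity itself is equivalent to two of those axioms plus independence of increments from the current propensity. For positive propensities, proportional choice is equivalent to the Boundedness axiom with constant one. With three or more actions, it is also equivalent to Anonymity, Boundedness and Independence.

*JEL Classification:* D83.

*Keywords:* Reinforcement Learning, Partial Information, Functional Equations, Replicator Dynamics.

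## 1 Introduction

This paper deals with a decision maker who sees only the payoff of the action she takes. She keeps a number, called a propensity, for each action, and uses these numbers to randomize. In the linear model of Roth and Erev (1995), the propensity of the chosen action grows with its payoff and all others stay fixed. With parameters $\lambda>0$ and $\rho\ge0$,

$$
\theta_i^{t+1}=\begin{cases}\theta_i^t+\lambda\pi+\rho&\text{if $i$ is chosen and pays $\pi$,}\\ \theta_i^t&\text{otherwise,}\end{cases}\tag{L}
$$

and actions are chosen with probabilities

$$
p_i(\theta)=\frac{\theta_i}{\sum_j\theta_j}.\tag{P}
$$

Mengel and Rivas (2010), henceforth MR, look for axioms behind this model, as Easley and Rustichini (1999) did for learning with observed counterfactuals. Their main theorem has two parts. Their Proposition 1 says that four axioms on updating are equivalent to (L). Their Proposition 4 says that four axioms on choice are equivalent to (P).

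Our aim was a simpler proof of that theorem. **It cannot be met as posed, because both parts are false.** The update $\theta_i\mapsto\log(e^{\theta_i}+\pi)$ satisfies the first four axioms. Choosing in proportion to $\theta_i+\theta_i^2/(1+\theta_i)$ satisfies the other four. The difference matters for behavior: MR's conclusions on efficiency and the replicator dynamics also fail under their axioms.

We prove the following instead.

1. MR's updating axioms, unchanged, yield (L) after a change of scale, and we determine exactly which scales occur (Proposition 1). The representation comes from one limit and two cancellations.
2. The exact formula (L) is characterized by Anonymity, Weak Sum and one new axiom, Equal Increments (Proposition 2).
3. For positive propensities, (P) is characterized by Boundedness with constant one (Proposition 3). With at least three actions, it is also characterized by MR's Anonymity, Boundedness and Independence (Proposition 4).

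These proofs use no result of MR and no representation theorem. For completeness, we also derive the replicator approximation for (L) and (P), with positive initial propensities and i.i.d. payoffs of finite mean. Efficiency follows when the best action is unique.

The methods have classical sources. Additivity up to a change of scale is the usual form of solutions to the translation and permutability equations (Aczél, 1966; Falmagne, 2012). The link between independence and ratio rules goes back to Luce (1959) and Skaperdas (1996). All our statements about MR concern the working paper. We have not examined the text of the journal version (Mengel and Rivas, 2012), whose axioms may differ.

Section 2 fixes notation. Sections 3 and 4 treat updating and choice. Section 5 studies efficiency, section 6 discusses the replicator dynamics and earlier work, and section 7 concludes.

## 2 The Model

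The set of actions is $A=\{1,\dots,n\}$, with $n\ge2$. Payoffs and propensities lie in $\mathbb R_+=[0,\infty)$. If the propensity vector is $\theta$ and action $j$ is chosen and pays $\pi$, the new vector is $T(\theta,j,\pi)$. A history is a finite, possibly empty, list of action–payoff pairs. It may start from any $\theta\in\mathbb R_+^n$.

A choice function assigns a strictly positive probability vector $p(\theta)$ to each $\theta\in(0,\infty)^n$. Positivity makes the ratios in MR's axioms meaningful. It is also needed for (P) itself, which is undefined at the origin and is not strictly increasing in $\theta_i$ when the other propensities vanish.

## 3 Axioms on the Updating Rule

We first restate MR's four axioms.

**Axiom 1 (Anonymity).** *$T$ commutes with every relabeling of the actions.*[^1]

**Axiom 2 (Monotonicity).** *$T_i(\theta,j,\pi)$ is strictly increasing in $\theta_i$ and, when $j=i$, in $\pi$.*

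**Axiom 3 (Differentiability).** *$T$ is differentiable in $\theta$ and $\pi$, with one-sided derivatives on the boundary.*

**Axiom 4 (Weak Sum).** *Suppose two histories start with the same propensity for $i$ and contain $i$ equally often. The final propensity of $i$ is at least as large in the first as in the second if and only if the same is true of the total payoff from $i$.*

[^1]: This is MR's verbal statement. They add an equivalence describing when two updated propensities are equal. Read literally, it excludes (L) itself, since an update can create a tie.

These axioms reduce $T$ to a function of two numbers.

**Lemma 1.** *Under Axioms 1 and 4 there is $g:\mathbb R_+^2\to\mathbb R_+$ such that $T_i(\theta,i,\pi)=g(\theta_i,\pi)$, and $T_i(\theta,j,\pi)=\theta_i$ for $j\ne i$. Moreover,*

$$
g(g(x,a),b)=g(g(x,a'),b')\quad\text{whenever }a+b=a'+b'.\tag{1}
$$

*Proof.* By Weak Sum, equal starting propensities, counts and payoff totals give equal final propensities. Comparing the history $(j,\pi)$ with the empty history gives $T_i(\theta,j,\pi)=\theta_i$ for $j\neq i$. Running $(i,\pi)$ from two vectors with the same $i$-th coordinate shows that $T_i(\theta,i,\pi)$ depends only on $\theta_i$ and $\pi$. Anonymity makes this function the same for every $i$. Two plays of $i$ give (1). □

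Call a continuous, strictly increasing bijection $\phi:\mathbb R_+\to\mathbb R_+$ a *scale*. The next result is the corrected form of MR's Proposition 1.

**Proposition 1.** *(a) A transition $T$ is continuous and satisfies Axioms 1, 2 and 4 if and only if there are a scale $\phi$ and a constant $c\ge0$ such that*

$$
\phi(\theta_i^{t+1})=\begin{cases}\phi(\theta_i^t)+\pi+c&\text{if $i$ is chosen and pays $\pi$,}\\ \phi(\theta_i^t)&\text{otherwise.}\end{cases}\tag{2}
$$

*The pair $(\phi,c)$ is unique.*

*(b) Such a transition satisfies Axiom 3 if and only if $\phi$ and $s\mapsto\phi^{-1}(s+c)$ are differentiable on $\mathbb R_+$.*

*Proof.* (a) Under (2), playing $i$ exactly $k$ times for a total payoff $S$ raises $\phi(\theta_i)$ by $S+kc$. This gives Weak Sum, and the other properties are immediate.

Conversely, take $g$ from Lemma 1. Write $x*a=g(x,a)$ and $u(a)=0*a$. The function $u$ is continuous and strictly increasing. It is also unbounded. Indeed, if $u(a)\uparrow L<\infty$, then the identity $u(a)*1=u(a+1)*0$ from (1) gives $L*1=L*0$, contradicting Monotonicity.

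Hence $u$ is a homeomorphism onto $[u(0),\infty)$, and this interval contains every value of $g$. We can therefore define $\phi(x)$ by

$$
x*0=0*\phi(x).
$$

Thus $\phi(x)$ is the payoff that compensates for starting at $0$ instead of $x$. The function $\phi$ is continuous and strictly increasing, and $\phi(0)=0$.

Fix $x$ and $a$, and put $s=\phi(x)+a$. By (1),

$$
(x*a)*0=(x*0)*a=(0*\phi(x))*a=u(s)*0=u(0)*s.\tag{3}
$$

Cancel the injective map $y\mapsto y*0$ from the first and fourth terms. This gives, for all $x$ and $a$,

$$
x*a=u(\phi(x)+a).\tag{4}
$$

Now apply (4) to the first and last terms of (3). With $c=\phi(u(0))$, we get $u(\phi(x*a))=u(c+s)$. Canceling $u$ gives

$$
\phi(x*a)=\phi(x)+a+c.
$$

This is (2). It also shows that $\phi$ is unbounded, so $\phi$ is a scale.

Finally, any pair satisfying (2) has $x*0=0*\phi(x)$ and $c=\phi(0*0)$, and these equations determine it.

(b) By (2), $u(s)=\phi^{-1}(s+c)$. If $u$ and $\phi$ are differentiable, so is $g$, by (4). Conversely, if $g$ is differentiable, so is $u=g(0,\cdot)$. Given $x$, the mean value theorem supplies $a>0$ with $u'(\phi(x)+a)>0$. Then $u^{-1}$ is differentiable at $g(x,a)$, so $\phi=u^{-1}(g(\cdot,a))-a$ is differentiable at $x$. □

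By uniqueness, (L) holds exactly when $\phi(x)=x/\lambda$ and $c=\rho/\lambda$. MR's formula is therefore correct for the rescaled propensities $\phi(\theta_i)$, but need not hold for the $\theta_i$.

### 3.1 Discussion of the Updating Axioms

#### 3.1.1 Weak Sum

Weak Sum only ranks propensities, so it cannot fix the scale on which they are measured.

**Example 1.** Take $\phi(x)=e^x-1$ and $c=0$, that is,

$$
g(x,\pi)=\log(e^x+\pi).
$$

After any history, $e^{\theta_i}$ equals its initial value plus the total payoff from $i$. Axioms 1–4 hold, but (L) does not.

The example locates the error in MR's proof. Just after their equation (1), they infer from Weak Sum that

$$
g(g(x,a)+d,b)=g(g(x,b)+d,a)\qquad\text{for all }d>0.
$$

Weak Sum says nothing about adding $d$ to a propensity midway through a history. In Example 1 the left side is $\log(e^{x+d}+e^da+b)$, which is not symmetric in $a$ and $b$.

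#### 3.1.2 Equal Increments

One further axiom fixes the scale. It also makes Monotonicity and Differentiability redundant.

**Axiom′ 1 (Equal Increments).** *The change $T_i(\theta,i,\pi)-\theta_i$ does not depend on $\theta_i$.*

**Proposition 2.** *A transition satisfies Anonymity, Weak Sum and Equal Increments if and only if it has the form (L) for some $\lambda>0$ and $\rho\ge0$.*

*Proof.* Clearly (L) satisfies the three axioms. Conversely, Lemma 1 and Equal Increments give $g(x,a)=x+f(a)$, where $f(a)=g(0,a)\ge0$. Weak Sum for one-period histories makes $f$ strictly increasing. Equation (1) gives

$$
f(a)+f(b)=f(a+b)+f(0).
$$

So $f-f(0)$ is additive. It equals $\lambda a$ at rational $a$, where $\lambda=f(1)-f(0)>0$, and hence at every $a$ by monotonicity. Put $\rho=f(0)$. □

Equal Increments is a substantive assumption. However, (L) implies it, so every set of axioms that yields (L) must imply it too.

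## 4 Axioms on the Choice Function

MR impose the following conditions on $p$.

**Axiom 5 (Anonymity).** *$p$ commutes with every relabeling of the actions.*

**Axiom 6 (Monotonicity).** *$p_i$ is strictly increasing in $\theta_i$.*

**Axiom 7 (Continuity).** *$p$ is continuous.*

**Axiom 8 (Boundedness).** *There are constants $\kappa_{ij}>0$ such that, for all $\theta$ and $\delta>0$, the inequality $\theta_i/\theta_j<\delta$ implies $p_i/p_j<\kappa_{ij}\delta$.*

Since $A$ is finite, we may use one constant $\kappa\ge1$ for all pairs. We then say that Boundedness holds *with constant $\kappa$*.

**Proposition 3.** *A choice function satisfies Boundedness with constant $\kappa$ if and only if*

$$
p_i(\theta)=\frac{b_i(\theta)\theta_i}{\sum_jb_j(\theta)\theta_j}
$$

*for some functions with $1\le b_i\le\kappa$. In particular, Boundedness with constant one is equivalent to (P).*

*Proof.* Letting $\delta\downarrow\theta_i/\theta_j$ shows that the axiom implies

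$$
\frac{p_i}{p_j}\le\kappa\,\frac{\theta_i}{\theta_j}\qquad\text{for all }i,j,\theta,\tag{5}
$$

and (5) plainly implies the axiom. Given (5), take $b_i=(p_i/\theta_i)/\min_j(p_j/\theta_j)$ and use $\sum_ip_i=1$. Conversely, $b_i/b_j\le\kappa$ gives (5). □

### 4.1 Discussion of the Choice Axioms

#### 4.1.1 Boundedness

No constant above one forces (P), even in the presence of Axioms 5–7.

**Example 2.** For $\varepsilon>0$, let

$$
b(x)=1+\frac{\varepsilon x}{1+x},\qquad p_i(\theta)=\frac{b(\theta_i)\theta_i}{\sum_jb(\theta_j)\theta_j}.
$$

This rule is anonymous, continuous and strictly increasing in $\theta_i$. It satisfies Boundedness with constant $1+\varepsilon$. Since $b$ is strictly increasing, $p_i/p_j\ne\theta_i/\theta_j$ whenever $\theta_i\ne\theta_j$.

MR's proof fails between their displays (13) and (14). From $p_i>\kappa''\theta_i/\sum_j\theta_j$ at one vector, with $\kappa''>1$, they infer the same inequality for all large $\theta_i$. In Example 2, the ratio of $p_i$ to $\theta_i/\sum_j\theta_j$ exceeds one whenever $\theta_i$ is the unique largest propensity. Yet it tends to one as $\theta_i\to\infty$.

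#### 4.1.2 Independence

The constant can be left unspecified if we add an axiom that MR mention as an alternative (their Axiom′ 3). We impose it on all propensity vectors.

**Axiom′ 2 (Independence).** *For each $i\neq j$, the ratio $p_i/p_j$ depends only on $\theta_i/\theta_j$.*

**Proposition 4.** *Let $n\ge3$. A choice function satisfies Anonymity, Boundedness and Independence if and only if it is (P).*

*Proof.* Rule (P) satisfies all three axioms. Conversely, Independence and Anonymity give $p_i/p_j=f(\theta_i/\theta_j)$ for $i\ne j$, with a single positive function $f$. Taking $(\theta_1,\theta_2,\theta_3)=(rs,s,1)$ gives $f(rs)=f(r)f(s)$. By (5),

$$
f(r)^m=f(r^m)\le\kappa r^m\qquad\text{for every integer }m\ge1.
$$

Taking $m$-th roots and letting $m\to\infty$ gives $f(r)\le r$. So Boundedness holds with constant one, and Proposition 3 applies. □

The restriction $n\ge3$ is necessary. For $n=2$, set $p_1/p_2=f(\theta_1/\theta_2)$ with $f(r)=r(2r+1)/(r+2)$. This function is continuous and strictly increasing, with $f(r)f(1/r)=1$ and $f(r)\le2r$. The rule therefore satisfies Axioms 5–8 and Independence, but it is not (P).

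## 5 Efficiency

In this section and the next, initial propensities are positive. The successive payoffs of action $i$ are i.i.d. with finite mean $\mu_i$. These sequences are independent of each other and of the decision maker's randomization. Write $p^t=p(\theta^t)$, and let $N_i(t)$ count the plays of $i$ before period $t$.

Besides the strong law of large numbers, we use two standard facts.

- **(A)** Let $Z_t$ be adapted, nonnegative and bounded by a constant. Almost surely, $\sum Z_t$ and $\sum E[Z_t\mid\mathcal F_{t-1}]$ converge or diverge together. If they diverge, the ratio of their partial sums tends to one. This is Lévy's conditional Borel–Cantelli lemma; see Freedman (1973).
- **(B)** A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams, 1991, §12.13).

MR's Proposition 6 says that Axioms 1–8 make the probability of the best action tend to one. This is false.

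**Example 3.** Combine Example 1 with (P), so that Axioms 1–8 hold. Let $n=2$ and $\theta^0=(1,1)$, and let action $i$ pay $i$ with certainty. Then

$$
1\le\theta_i^t=\log\bigl(e+iN_i(t)\bigr)\le\log(e+2t).
$$

Hence $\sum_{s<t}p_i^s\ge t/(2\log(e+2t))$. By (A), $N_i(t)$ is asymptotic to this sum. Together with $N_i(t)\le t$, this gives $\theta_i^t/\log t\to1$ for both actions. So $p^t\to(\tfrac12,\tfrac12)$ almost surely, although action 2 always pays more.

Efficiency does hold under the corrected axioms, that is, for (L) and (P). Put

$$
m_i=\lambda\mu_i+\rho,\qquad \tau_t=\sum_{r<t}\frac1{\sum_j\theta_j^r}.
$$

**Lemma 2.** *Under (L) and (P), almost surely $\tau_t\to\infty$ and, for each $i$,*

$$
\log(\theta_i^t/\theta_i^s)=(m_i+o(1))(\tau_t-\tau_s)+o(1)\tag{6}
$$

*as $s\to\infty$, uniformly in $t\ge s$.*

*Proof.* By the strong law, $\sum_j\theta_j^t=O(t)$, so $\tau_t\to\infty$. Since $\sum_{r<t}p_i^r\ge\theta_i^0\tau_t$, fact (A) gives $N_i(t)\to\infty$.

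Fix $i$. If $m_i=0$, its propensity is constant and (6) holds. Otherwise, let $Y_k$ be its propensity after $k$ plays, so that $Y_k\sim m_ik$. Let $I_r$ indicate that $i$ is played in period $r$. Then

$$
M_t=\sum_{r<t}\frac{I_r-p_i^r}{\theta_i^r}=\sum_{k<N_i(t)}\frac1{Y_k}-\tau_t
$$

is a martingale with bounded increments. Its conditional variances sum to at most $\sum_rp_i^r/(\theta_i^r)^2$. This is finite by (A), because $\sum_rI_r/(\theta_i^r)^2=\sum_kY_k^{-2}<\infty$. By (B), $M_t$ converges.

Now put $a=N_i(s)$ and $b=N_i(t)$. Since $Y_k\sim m_ik$ and $\log(1+1/k)\sim m_i/Y_k$,

$$
\log\frac{Y_b}{Y_a}=\log\frac ba+o(1)=(m_i+o(1))\sum_{k=a}^{b-1}\frac1{Y_k}+o(1),
$$

uniformly in $b\ge a$. The sum equals $\tau_t-\tau_s+M_t-M_s$, which proves (6). □

**Proposition 5.** *Under (L), (P) and the assumptions of this section, if $\mu_k>\mu_j$ for all $j\ne k$, then $p_k^t\to1$ almost surely.*

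*Proof.* For $j\neq k$ we have $m_k>m_j$. Fix $s$ so large that every error term in (6) is smaller than $(m_k-m_j)/4$ in absolute value. Letting $t\to\infty$ gives $\log(\theta_k^t/\theta_j^t)\to\infty$. □

## 6 Relation to Other Procedures and Earlier Work

### 6.1 Replicator Dynamics

The replicator equation $\dot x_i=\lambda x_i(\mu_i-\sum_j\mu_jx_j)$ has the flow

$$
\Phi_h(x)_i=\frac{x_ie^{m_ih}}{\sum_jx_je^{m_jh}}.
$$

MR's Proposition 8 says that Axioms 1–8 make choices track this flow in the sense of stochastic approximation. A convergent sequence can do so only if its limit is a rest point. The limit in Example 3 is not one, so that proposition fails as well. The corrected version follows at once from Lemma 2.

**Proposition 6.** *Under (L), (P) and the assumptions of section 5, almost surely, for every $H>0$,*

$$
\lim_{s\to\infty}\ \sup_{t\ge s,\ \tau_t-\tau_s\le H}\bigl\|p^t-\Phi_{\tau_t-\tau_s}(p^s)\bigr\|=0.
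$$

*Proof.* On this range, (6) gives $\theta_i^t=\theta_i^se^{m_i(\tau_t-\tau_s)}(1+o(1))$ uniformly. Divide by the sum over $i$. □

### 6.2 Comparison with the Literature

Lemma 1 is essentially MR's Lemmas 1 and 2 with their equation (1), and inequality (5) appears in their argument. Proposition 2 uses the classical solution of Cauchy's equation.

The closest precedent for Proposition 1 is the representation $G(x,a)=f^{-1}(f(x)+h(a))$ for permutable functions, due to Hosszú (see Aczél, 1966, chapter 6). Falmagne (2012, Theorem 9) proves it under solvability assumptions, through a version of Hölder's theorem. Measuring states along the orbit of one point is also a classical idea. Our proof is short because payoffs already have an additive structure, and because the required solvability follows from the unboundedness of $u$.

Proposition 4 is close to the characterization of power rules by Skaperdas (1996); see Yu (2026) for a recent treatment. Boundedness selects the exponent one, by the familiar device of taking high powers to remove a constant.

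We claim no novelty for the conclusions of Propositions 5 and 6. Efficiency of linear reinforcement is studied by Rustichini (1999) and Beggs (2005), and its connection with the replicator dynamics by Hopkins (2002). Zhang, Hu, Cheung and Chan (2008) obtain sharper growth rates under an $L\log L$ condition. They also use the clock $\tau_t$, a discrete counterpart of time in the Athreya–Karlin embedding of urns into branching processes.

## 7 Conclusions

MR's axioms do not characterize linear reinforcement. They leave free the scale of propensities, and they allow bounded distortions of proportional choice. Equal Increments removes the first freedom. For positive propensities, the second is removed by Boundedness with constant one, or by Independence when there are at least three actions. With these amendments, the intended characterization has the short proofs given in Propositions 2–4. We have not treated MR's results on non-differentiable updating, discounting, risk aversion or optimal caution.
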